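# THE AXES OF A CROSS-VALIDATION BANDWIDTH MATRIX CAN CONVERGE FASTER THAN ROOT $n$

Claude

*Autonomous unpublished manuscript*

Let $H_n$ minimize the least squares cross-validation criterion over all positive definite bandwidth matrices, for a smooth, rapidly decreasing, spherically symmetric probability kernel. For every compactly supported, piecewise $C^2$ density on $\mathbb R^d$ with Lipschitz pieces, we prove asymptotic normality of $H_n$ about the minimizers of the integrated squared error and of its mean. Jumps, kinks and smoothness, which are separate cases on the line, now occur together and govern three groups of axes of $H_n$. If the density has jumps whose normals do not span $\mathbb R^d$, the span of the shortest axes approaches that of the optimal matrix faster than $n^{-1/2}$. If the jumps lie on finitely many parallel hyperplanes and there are no kinks in other directions, the shortest axis estimates their normal at the rates $n^{-11/18}$, $n^{-3/5}$ and $n^{-6/11}$ in dimensions two, three and four. From dimension five on, this estimate is in general not faster than root $n$.

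*AMS subject classifications.* Primary 62G07; secondary 62E20, 62H12.

*Key words and phrases.* Density estimation, bandwidth matrix, cross-validation, jumps, kinks, rates of convergence.

## 1. Introduction and results

Suppose that $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R^d$. Each positive definite matrix $H$ gives a kernel estimator

$$f_{nH}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x),\tag{1.1}$$

where $|H|$ is the determinant. We call the eigenvectors of $H$ its *axes*, and the eigenvalues of $H^{1/2}$ their *lengths*. The method of Rudemo (1982) and Bowman (1984) selects the minimizer $H_n$ of

$$\mathrm{LS}_n(H)=\|f_{nH}\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j),\tag{1.2}$$

where $\|\cdot\|$ is the $L^2$ norm. Its targets are the minimizer $H_n^*$ of $\mathrm{ISE}_n(H)=\|f_{nH}-f\|^2$ and the minimizer $H_n^\circ$ of $\mathrm{MISE}_n(H)=E\,\mathrm{ISE}_n(H)$. We take all three minima over all positive definite matrices.

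First-order optimality of the method goes back to Stone (1984). For smooth densities on the line, Hall and Marron (1987) found that the selected bandwidth has relative error of order $n^{-1/10}$. Van Es (1992) discovered that this error is smaller for less smooth densities: $n^{-1/8}$ with kinks and $n^{-1/4}$ with jumps. Savchuk (2017) adapted one-sided cross-validation to nonsmooth univariate densities.

The multivariate theory of Sain, Baggerly and Scott (1994), Duong and Hazelton (2005) and Chacón and Duong (2013) concerns smooth densities. The last of these papers gives the relative rate $n^{-d/(2d+8)}$ for unconstrained matrices. All these rates are slower than $n^{-1/2}$, which on the line is the best that any selector can achieve over smooth classes [Hall and Marron (1991), Fan and Marron (1992)].

In several dimensions a singularity has a direction as well as a size. We ask whether cross-validation finds this direction, and how accurately. The answer is that van Es's effect can then be strong enough to pass the root $n$ rate.

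Unknown directions have been selected together with bandwidths before. Härdle, Hall and Ichimura (1993) obtain the rate $n^{-1/2}$ in smooth single-index regression, and Lepski and Rebelles (2020) adapt to an unknown rotation of a product density. Here there is no such model, and the criterion is the ordinary one.

**CONDITION F.** We have $f=\sum_kf_k1_{\Omega_k}$, a finite sum in which $f_k\in C^2(\mathbb R^d)$ and each $\Omega_k$ is a bounded open set with Lipschitz boundary.

**CONDITION K.** The kernel $K$ is a spherically symmetric probability density in the Schwartz class.

Write the Fourier transform of $K$ as $\hat K(t)=\kappa(|t|^2)$, and put

$$\phi=(1-\kappa)^2,\qquad R=\|K\|^2,\qquad k_2=\int u_1^2K(u)\,du.$$

By $\nabla f$ and $\nabla^2f$ we mean the piecewise derivatives $\sum\nabla f_k1_{\Omega_k}$ and $\sum\nabla^2f_k1_{\Omega_k}$. Let $\mu$ be surface measure on $J=\bigcup\partial\Omega_k$. At $\mu$-almost every point, $J$ has a unit normal $\nu$, and $f$ and $\nabla f$ have one-sided limits. The sizes of the jump and of the kink are

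$$\delta^{(0)}=f_+-f_-,\qquad\delta^{(1)}=\nu\cdot(\nabla f_+-\nabla f_-).$$

**DEFINITION 1.1.** Decompose $\mathbb R^d=E_1\oplus E_2\oplus E_3$ orthogonally as follows. The space $E_1$ is the smallest one containing $\nu$ at almost every point where $\delta^{(0)}\ne0$. The space $E_1\oplus E_2$ is the smallest one containing $\nu$ at almost every point where $(\delta^{(0)},\delta^{(1)})\ne(0,0)$. Let $d_j$ be the dimension of $E_j$ and $P_j$ the orthogonal projection on it. Put

$$\gamma=\Big(1+d_1+\frac{d_2}3+\frac{d_3}4\Big)^{-1},\qquad(h_1,h_2,h_3)=(n^{-\gamma},n^{-\gamma/3},n^{-\gamma/4}),\qquad D=\sum_jh_jP_j.$$

For example, a uniform density has $(d_1,d_2,d_3)=(d,0,0)$. A smooth density truncated by a hyperplane on which it does not vanish identically has $(1,0,d-1)$.

**DEFINITION 1.2.** Let $g$ be the Fourier transform of a symmetric signed measure with total mass zero and finite second moments. Put $\mathcal L_gf=-\frac12\operatorname{tr}(P_3\nabla^2g(0)P_3\nabla^2f)$. For $w=1$ or $w=f$, define

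$$Q_w(g)=\int_J\frac{w_++w_-}{4\pi}\int_{\mathbb R}\Big[(\delta^{(0)})^2\frac{g(sP_1\nu)^2}{s^2}+(\delta^{(1)})^2\frac{g(sP_2\nu)^2}{s^4}\Big]ds\,d\mu+\int w\,(\mathcal L_gf)^2 .$$

The asymptotic risk and the two variance components are

$$M(\Sigma)=R|\Sigma|^{-1/2}+B_0(\Sigma),\qquad B_0(\Sigma)=Q_1\big(t\mapsto1-\kappa(t^\top\Sigma t)\big),$$

$$\sigma_0^2(g)=(2\pi)^{-d}\|g\|^2\|f\|^2,\qquad\sigma_1^2(g)=Q_f(g)-\Big(\int f\,\mathcal L_gf\Big)^2.$$

Gradients and Hessians in $\Sigma$ refer to the trace inner product on symmetric matrices.

**THEOREM 1.3.** *Let Conditions* F *and* K *hold. Then $M$ has a unique minimizer $\Sigma_0$, which commutes with every $P_j$, and the Hessian $\mathcal A$ of $M$ at $\Sigma_0$ is positive definite. With probability tending to one, $H_n$, $H_n^*$ and $H_n^\circ$ exist and are unique. Each satisfies $D^{-1}HD^{-1}\to\Sigma_0$ in probability. Moreover,*

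$$n^{(1-\gamma)/2}D^{-1}(H_n-H_n^\circ)D^{-1}\to_{\mathscr D}\mathcal A^{-1}Y,\qquad n^{(1-\gamma)/2}D^{-1}(H_n-H_n^*)D^{-1}\to_{\mathscr D}\mathcal A^{-1}Y^*.$$

*Here $Y$ and $Y^*$ are nondegenerate centered Gaussian symmetric matrices such that, for symmetric $\Gamma$,*

$$\begin{aligned}\operatorname{var}\operatorname{tr}(Y\Gamma)&=2\sigma_0^2(g)+4\sigma_1^2(g),&g(t)&=\phi'(t^\top\Sigma_0t)\,t^\top\Gamma t,\\ \operatorname{var}\operatorname{tr}(Y^*\Gamma)&=2\sigma_0^2(g^*)+\sigma_1^2(g^*),&g^*(t)&=2\kappa'(t^\top\Sigma_0t)\,t^\top\Gamma t.\end{aligned}$$

Thus $H_n$ has $d_j$ axes with lengths of order $h_j$. Our main result concerns their directions. For $d\ge2$ put

$$\tau^2=\frac8{(2\pi)^dR^2}\int\phi'(|t|^2)^2\,t_1^2t_2^2\,dt.\tag{1.3}$$

**THEOREM 1.4.** *Let Conditions* F *and* K *hold, and let $i<j$ be consecutive elements of $\{k:d_k>0\}$. Let $\Pi(H)$ be the orthogonal projection on the span of the $d_1+\dots+d_i$ shortest axes of $H$. For $(i,j)=(1,3)$, $(1,2)$ and $(2,3)$ put, respectively,*

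$$\rho=\frac12+\frac\gamma4,\qquad\rho=\frac12+\frac\gamma6,\qquad\rho=\frac12-\frac{5\gamma}{12}.$$

*Then*

$$n^\rho\big(\Pi(H_n)-\Pi(H_n^\circ)\big)\to_{\mathscr D}T+T^\top,\qquad T=\tau\|f\|\,|\Sigma_0|^{1/4}\,\Sigma_0^{-1/2}P_j\mathcal ZP_i\Sigma_0^{1/2},$$

*where $\mathcal Z$ is a $d\times d$ matrix of independent standard normal variables. For $H_n^*$ in place of $H_n^\circ$, substitute $2\kappa'$ for $\phi'$ in* (1.3). *In particular, if $0<d_1<d$, the error in the span of the $d_1$ shortest axes is $o_p(n^{-1/2})$.*

The axes of $H_n^\circ$ need not lie exactly in the spaces $E_j$. To compare $H_n$ with the true direction of a discontinuity, we consider flat edges.

**CONDITION E.** We have $d\ge2$ and $d_1>0$, and $\delta^{(0)}=0$ almost everywhere outside finitely many hyperplanes with a common unit normal $e$.

Then $E_1=\mathbb Re$. Use coordinates $(x,y)\in\mathbb R\times e^\perp$, so that the hyperplanes are $x=c_k$, and write $\nabla f=(f_x,f_y)$. Let $\delta_k(y)$ be the right limit minus the left limit of $f$ at $(c_k,y)$, and let $\bar f_k(y)$ be the mean of these limits. Write $\Sigma_0=\operatorname{diag}(a_0,S_0)$. If $d_2=0$, define

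$$\xi=\iint\nabla_y^2f\,S_0\nabla_yf_x\,dx\,dy+\sum_k\int\nabla^2\bar f_k\,S_0\nabla\delta_k\,dy,$$

$$\beta=k_2^2R^{-1}|\Sigma_0|^{1/2}a_0\,\xi,\qquad V=\tau^2\|f\|^2|\Sigma_0|^{1/2}a_0S_0^{-1}.$$

These are vectors and a covariance matrix on $e^\perp$. Let $e_n$ be the shortest axis of $H_n$, taken as a unit vector with $e_n\cdot e\ge0$.

**THEOREM 1.5.** *Let Conditions* F, K *and* E *hold.*

(a) *If $d_2=0$, then*

$$\begin{aligned}n^{11/18}(e_n-e)&\to_{\mathscr D}N(0,V),&&d=2,\\ n^{3/5}(e_n-e)&\to_{\mathscr D}N(\beta,V),&&d=3,\\ n^{6/(d+7)}(e_n-e)&\to\beta\ \text{ in probability},&&d\ge4.\end{aligned}$$

*For every $d\ge2$ there are such densities with $\beta\ne0$.*

(b) *If $d_3=0$, then $e_n-e=O_p(n^{-4/(d+5)})$.*

*In the plane one of the two cases always applies, and so $e_n-e=o_p(n^{-1/2})$.*

**COROLLARY 1.6.** *In case* (a) *with $d=2$, let $\lambda_1<\lambda_2$ be the lengths of the axes of $H_n$, and let $\vartheta_n$ be the signed angle from $e$ to $e_n$. Then*

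$$\frac{\vartheta_n}{\tau\,|\mathrm{LS}_n(H_n)|^{1/2}\lambda_1^{3/2}\lambda_2^{-1/2}}\to_{\mathscr D}N(0,1).$$

*For the Gaussian kernel, $\tau^2=115\pi/27$.*

So the output of cross-validation already contains an asymptotic confidence interval for the direction of the edge. The approximation may be slow, because the neglected bias is in general smaller than the standard deviation only by a factor of order $n^{-1/18}$.

**REMARK 1.7.** For $d=1$, the exponent $(1-\gamma)/2$ in Theorem 1.3 takes van Es's three values $1/4$, $1/8$ and $1/10$, although we assume more smoothness of $K$ than he does. For $d_3=d$ it is the exponent $d/(2d+8)$ of Chacón and Duong. In the univariate jump case our variance has, in van Es's notation, the factor $\alpha_0^{-1/2}\alpha_1^{-3/2}$ where his Theorem 1.3 prints $\alpha_0^{-5/2}\alpha_1^{5/2}$. Only the former transforms correctly under a change of scale.

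**REMARK 1.8.** The exponent $\rho$ has a geometric meaning. A small relative perturbation of a thin ellipsoid turns it through an angle of the order of the perturbation times the aspect ratio. This gives $n^{-\rho}=n^{-(1-\gamma)/2}h_i/h_j$, and only a jump makes the ellipsoid thin enough for $\rho>1/2$.

Some singularity is necessary for any method. If $\sqrt f$ has a square integrable weak gradient, a rotation through an angle $n^{-1/2}$ moves $f$ by $O(n^{-1/2})$ in Hellinger distance, and it carries $H_n^\circ$ along. By Le Cam's two-point argument, no statistic then estimates a nontrivial spectral projection of $H_n^\circ$ with error $o_p(n^{-1/2})$ uniformly over rotations of $f$. Our results are uniform over rotations, by equivariance.

We do not claim that $e_n$ is an optimal edge estimator. Procedures built to locate discontinuities attain the rate $1/n$ in parametric models [Ibragimov and Has'minskii (1981)].

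**REMARK 1.9.** For the uniform density on $\Omega$, $B_0(\Sigma)$ is proportional to $|\Sigma|^{1/2}$ times the surface area of $\Sigma^{-1/2}\Omega$. In the limit, cross-validation therefore standardizes the data by the linear map that minimizes the surface area of the support for a given volume. For convex bodies this is the position studied by Petty (1961).

## 2. Proofs

Put $\varepsilon=n^{-\gamma}$ and $\omega=|D|$, so that

$$\varepsilon=h_1=h_2^3=h_3^4,\qquad\omega=1/(n\varepsilon)=n^{-(1-\gamma)}.$$

Let $\Sigma_n$, $\Sigma_n^*$ and $\Sigma_n^\circ$ be the three minimizers in the coordinates $H=D\Sigma D$. Define

$$Z_n=\mathrm{LS}_n+\frac2n\sum_if(X_i)-\|f\|^2-\mathrm{MISE}_n,\qquad Z_n^*=\mathrm{ISE}_n-\mathrm{MISE}_n.$$

Let $M_n(\Sigma)$, $z_n(\Sigma)$ and $z_n^*(\Sigma)$ be the values of $\mathrm{MISE}_n/\varepsilon$, $Z_n/\varepsilon$ and $Z_n^*/\varepsilon$ at $D\Sigma D$. Then $\Sigma_n$ minimizes $M_n+z_n$, and $\Sigma_n^*$ minimizes $M_n+z_n^*$. The letters $c$ and $C$ denote positive constants.

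As in Hall and Marron (1987) and van Es (1992), we linearize the equation for the minimizer. This requires two lemmas.

**LEMMA 2.1.** *The assertions of Theorem* 1.3 *about $M$ hold. With probability tending to one the three minima are attained, and all minimizers converge to $\Sigma_0$ in probability. On a ball around $\Sigma_0$, $M_n\to M$ uniformly together with two derivatives, and the first two derivatives of $z_n$ and $z_n^*$ are uniformly $O_p(\omega^{1/2})$.*

**LEMMA 2.2.** *We have $\omega^{-1/2}\nabla z_n(\Sigma_n^\circ)\to_{\mathscr D}Y$ and $\omega^{-1/2}\nabla(z_n-z_n^*)(\Sigma_n^\circ)\to_{\mathscr D}Y^*$.*

By Lemma 2.1, with probability tending to one the criteria are strictly convex near $\Sigma_0$, which gives uniqueness. Since $\nabla M_n(\Sigma_n^\circ)=0$, Taylor's formula gives

$$\Sigma_n-\Sigma_n^\circ=-\mathcal A^{-1}\nabla z_n(\Sigma_n^\circ)+o_p(\omega^{1/2}),$$

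and likewise for $\Sigma_n^*$ and $z_n^*$. Lemma 2.2 now yields Theorem 1.3.

Both lemmas rest on the following expansion. Its univariate forms are due to van Eeden (1985), Cline and Hart (1991) and van Es (1992).

**PROPOSITION 2.3.** *Let $G$ be a symmetric signed measure with total mass zero and $\|G\|_*=\int(1+|u|^2)|G|(du)<\infty$. Let $A_n\to A$ be $d\times d$ matrices, possibly singular. Put*

$$b_n=\int f(\cdot+DA_nu)\,G(du),\qquad g(t)=\hat G(A^\top t).$$

*Then*

$$\|b_n\|^2\le C\varepsilon\|G\|_*^2,\tag{2.1}$$

*where $C$ depends only on $f$ and a bound for $A_n$. For $w=1$ and $w=f$,*

$$\varepsilon^{-1}\int b_n^2w\to Q_w(g),\qquad\varepsilon^{-1/2}\int b_nf\to\int f\,\mathcal L_gf.\tag{2.2}$$

**PROOF.** We use standard properties of Lipschitz boundaries; see Ambrosio, Fusco and Pallara (2000), Chapters 2 and 3. At almost every $x\in J$, the boundaries through $x$ are differentiable with common tangent plane $\nu^\perp$, and the dilations of $\mu$ about $x$ converge to surface measure on that plane. The tangential gradient of a $C^1$ function vanishes almost everywhere on its zero set in $J$. Hence

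$$\nabla f_+-\nabla f_-=\delta^{(1)}\nu\quad\text{almost everywhere on }\{\delta^{(0)}=0\}.\tag{2.3}$$

By the Gauss–Green formula, the singular part of the derivative of a piecewise smooth function in direction $u$ is its jump times $(u\cdot\nu)\mu$. By Definition 1.1 and (2.3), $f$ therefore has bounded weak derivatives along $E_2\oplus E_3$, and $\nabla f$ has bounded weak derivatives along $E_3$.

Write $\Delta_u\psi=\psi(\cdot+u)-\psi$. The $h$-neighborhood of $J$ has volume $O(h)$ for small $h$, so $\|\Delta_uf\|^2+\|\Delta_u\nabla f\|^2\le C|u|$. It follows that, for $v\perp E_1$,

$$\|\Delta_u\Delta_vf\|^2\le\begin{cases}C|u||v|^2,&u\in\mathbb R^d,\\C|u|^2|v|^2,&u\in E_3.\end{cases}\tag{2.4}$$

Put $u^j=h_jP_jA_nu$ and

$$b_{nj}=\int\Delta_{u^j}f\,G(du)=-\tfrac12\int\Delta_{u^j}\Delta_{-u^j}f\,G(du).$$

The preceding bounds give $\|b_{nj}\|^2\le C\varepsilon\|G\|_*^2$. Expanding $1+\Delta_{DA_nu}=\prod_j(1+\Delta_{u^j})$ and using (2.4), we get

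$$\Big\|b_n-\sum_jb_{nj}\Big\|^2\le C(h_1h_3^2+h_2^2h_3^2)\|G\|_*^2\le C\varepsilon^{7/6}\|G\|_*^2.$$

This proves (2.1). The limits in (2.2) are continuous for the norm $\|G\|_*$, because $|g(t)|\le C\|G\|_*\min(|t|^2,1)$. By truncation we may therefore assume that $|A_nu|<r$ on the support of $G$.

Now $b_{n3}/h_3^2$ is uniformly bounded and converges to $\mathcal L_gf$ in $L^2$. For $j=1,2$, Taylor's formula gives $b_{nj}=O(h_j^2)$ outside the $rh_j$-neighborhood of $J$. Inside it, $b_{n1}=O(1)$ and $b_{n2}=O(h_2)$. All these functions vanish outside a fixed bounded set. Thus

$$\int|b_{n1}|=O(h_1),\qquad\int|b_{n2}|=O(h_2^2).$$

The second limit in (2.2) follows, and so does $\int|b_{ni}b_{nj}|=o(\varepsilon)$ for $i\ne j$. It remains to integrate $b_{n1}^2w$ and $b_{n2}^2w$ over the two neighborhoods.

For $b_{n2}$ use the version $\int\int_0^1u^2\cdot\nabla f(\cdot+tu^2)\,dt\,G(du)$, where $u^2$ is the vector defined above. For almost every $x\in J$ and almost every $z$, with $s=z\cdot\nu$, bounded convergence gives

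$$\begin{aligned}b_{n1}(x+h_1z)&\to\delta^{(0)}\int1\{s+Au\cdot P_1\nu>0\}\,G(du),\\ h_2^{-1}b_{n2}(x+h_2z)&\to\delta^{(1)}\int(s+Au\cdot P_2\nu)_+\,G(du).\end{aligned}\tag{2.5}$$

For the second line, note that if $P_2\nu\ne0$ then $\delta^{(0)}=0$ and (2.3) applies. If $P_2\nu=0$, the limiting integrand is linear in $u$ and both sides vanish.

As functions of $s$, the limits in (2.5) vanish outside $[-r,r]$. The first is odd and the second is even. Their Fourier transforms have moduli $|\delta^{(0)}g(tP_1\nu)/t|$ and $|\delta^{(1)}g(tP_2\nu)/t^2|$.

Let $\theta_h(y)=h^{1-d}\mu\{x:|x-y|<2rh\}$. This is bounded below on the $rh$-neighborhood of $J$. For bounded $F$ vanishing outside that neighborhood, Fubini's theorem gives

$$\frac1h\int F=\int_J\int_{|z|<2r}\frac{F(x+hz)}{\theta_h(x+hz)}\,dz\,\mu(dx).$$

The denominator tends to the area of the section of the ball $\{|z|<2r\}$ at height $s$. So if the functions $F$ are uniformly bounded and $F(x+hz)\to F_0(x,s)$, the limit is $\int_J\int F_0\,ds\,d\mu$.

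Apply this to $b_{n1}^2w$ and $h_2^{-2}b_{n2}^2w$. The squared limits in (2.5) are even, so $w_+$ and $w_-$ receive equal weight. Parseval's identity gives the two surface terms of $Q_w(g)$. □

**PROOF OF LEMMA 2.1.** *The limiting risk.* Rescaling $s$ in Definition 1.2 and applying Parseval's identity to the last term, we find

$$B_0(\Sigma)=\sum_{j=1}^3\int(\theta^\top\Sigma\theta)^{p_j}\,\pi_j(d\theta),\qquad(p_1,p_2,p_3)=(\tfrac12,\tfrac32,2).\tag{2.6}$$

Up to positive constants, $\pi_1$, $\pi_2$ and $\pi_3$ are the images of $(\delta^{(0)})^2\mu$, $(\delta^{(1)})^2\mu$ and $|\hat f(t)|^2dt$ under $P_1\nu$, $P_2\nu$ and $P_3t$. The support of $\pi_j$ spans $E_j$. Hence

$$B_0(t^2uu^\top)\ge ct\qquad\text{for }t\ge1,\ |u|=1,\tag{2.7}$$

and the sublevel sets of $M$ are compact subsets of the positive definite cone.

We use convexity along the curves $\Sigma(s)=\Sigma^{1/2}\exp(s\Gamma)\Sigma^{1/2}$, a device familiar from covariance estimation [Wiesel (2012)]. Any two positive definite matrices are joined by such a curve, and $|\Sigma(s)|^{-1/2}$ is convex in $s$.

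The function $q(s)=\theta^\top\Sigma(s)\theta$ is a nonnegative combination of exponentials $\exp(s\lambda)$, with $\lambda$ ranging over the eigenvalues of $\Gamma$. Normalizing its terms to probabilities, we have

$$(q^p)''=q^p\big[p^2(E\lambda)^2+p\operatorname{var}\lambda\big].$$

This is positive unless $\Gamma\Sigma^{1/2}\theta=0$. The vectors $\theta$ in (2.6) span $\mathbb R^d$, so $M(\Sigma(s))$ has a positive second derivative whenever $\Gamma\ne0$. The minimizer is therefore unique and $\mathcal A$ is positive definite. Conjugation by $I-2P_j$ leaves $M$ invariant, so $\Sigma_0$ commutes with $P_j$.

*The mean integrated squared error.* Put

$$B(H)=(2\pi)^{-d}\int\phi(t^\top Ht)|\hat f(t)|^2dt,\qquad\Phi_n(H)=\frac R{n|H|^{1/2}}+B(H).$$

Then $\mathrm{MISE}_n=\Phi_n-n^{-1}\|K_H*f\|^2$, and the last term is at most $\|f\|^2/n=o(\varepsilon)$. Apply Proposition 2.3 with $G$ equal to $K$ minus the unit mass at zero. It shows that $B(D\Sigma D)/\varepsilon\to B_0(\Sigma)$ uniformly on bounded sets of positive semidefinite matrices.

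Since $\phi(q)\asymp\min(q^2,1)$, we have $B(H)\ge cB(\tilde H)$ whenever $H\ge\tilde H$. If the largest eigenvalue of $\Sigma$ exceeds $t^2$, then $\Sigma\ge t^2uu^\top$ for some unit vector $u$, and (2.7) applies. Taking $t$ large and fixed, we conclude that, for every neighborhood $N$ of $\Sigma_0$,

$$\frac{\inf\Phi_n}\varepsilon\to M(\Sigma_0),\qquad\liminf_n\inf_{\Sigma\notin N}\frac{\Phi_n(D\Sigma D)}\varepsilon>M(\Sigma_0).\tag{2.8}$$

*The random terms.* Given a function $\psi$, let $W$ have Fourier transform $\psi(t^\top Ht)$. Let $L_H(\psi)$ be the centered sample mean of $W*f$. When $W$ is a function, put

$$\overline W(x,y)=W(x-y)-W*f(x)-W*f(y)+EW(X_1-X_2),$$

and let $U_H(\psi)$ be the average of $\overline W(X_i,X_j)$ over $i\ne j$. Hoeffding's decomposition gives

$$\begin{aligned}Z_n(H)&=2L_H(\phi-\kappa^2/n)+U_H(\phi-1-\kappa^2/n),\\ Z_n^*(H)&=2L_H(\kappa^2-\kappa-\kappa^2/n)+U_H(\kappa^2-\kappa^2/n).\end{aligned}\tag{2.9}$$

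The summands of the linear terms are uniformly bounded. Their variance is at most $C(B(H)+n^{-2})\le C\Phi_n(H)$, so Bernstein's inequality applies.

For the quadratic terms we use the following consequence of the inequality of Giné, Latała and Zinn (2000), in the form of Houdré and Reynaud-Bouret (2003). Let $w$ be symmetric, with $Ew(x,X_1)=0$, $|w|\le\alpha$ and $Ew(x,X_1)^2\le s^2$ for all $x$. Then, for $t\ge1$,

$$P\Big(\Big|\sum_{i<j}w(X_i,X_j)\Big|>C(ns+\alpha)t^2\Big)\le C\exp(-t).$$

In (2.9) we may take $\alpha$ and $s^2$ to be at most $C|H|^{-1/2}\le Cn\Phi_n(H)$. Also $n\Phi_n\ge c/\omega$ by (2.8). With $t=\log^2n$ we obtain, for each $H$,

$$|Z_n(H)|+|Z_n^*(H)|\le C\omega^{1/2}(\log n)^4\,\Phi_n(H)$$

outside an event of probability $C\exp(-\log^2n)$.

Let $m=d(2d+1)$ and $a=d(m+2)$. Let $\mathcal H_n$ consist of the matrices whose lengths all lie in $[n^{-a},n^a]$. On $\mathcal H_n$, the functions $Z_n$, $Z_n^*$ and $\Phi_n$ have Lipschitz constants bounded by a fixed power of $n$. A union bound over a net of polynomial size gives

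$$\sup_{\mathcal H_n}\,(|Z_n|+|Z_n^*|)/\Phi_n\to0\quad\text{in probability}.\tag{2.10}$$

*Extreme matrices.* Let $H\notin\mathcal H_n$, and consider first $\mathrm{ISE}_n$. If some length is at least $n$, then $K_H*f\le C/n$, because $f$ is bounded with bounded support and $K$ has bounded marginals. Hence $\mathrm{ISE}_n\ge\|f\|^2-C/n$. Otherwise $|H|^{1/2}\le n^{-2}$ and $\|f_{nH}\|^2\ge Rn$, which gives the same bound for large $n$.

For $\mathrm{LS}_n$, consider $d$ differences $X_i-X_j$ whose index pairs form a forest. Order them so that each involves a new observation. The probability that one of them lies within $n^{-2d-1}$ of the span of its predecessors is $O(n^{-2d-1})$. There are at most $n^{2d}$ forests. So with probability $1-O(1/n)$, every such system has determinant at least $n^{-m}$ in modulus.

On this event, for large $n$ and every unit vector $u$, the graph of pairs with $|u\cdot(X_i-X_j)|\le n^{-m-1}$ contains no forest with $d$ edges. It therefore has at most $2d-2$ nonisolated vertices.

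If the shortest length of $H$ is below $n^{-m-2}$, take $u$ along that axis. Then $|H^{-1/2}(X_i-X_j)|\ge n$ for all but boundedly many pairs, and so

$$|H|^{1/2}\,\mathrm{LS}_n(H)\ge R/n-C/n^2>0.$$

For all other $H\notin\mathcal H_n$ we have $|H|^{1/2}\ge n$, and so $\mathrm{LS}_n(H)\ge-C/n$.

Thus $\mathrm{MISE}_n+Z_n$ and $\mathrm{MISE}_n+Z_n^*$ are at least $\|f\|^2-o_p(1)$, uniformly outside $\mathcal H_n$. Together with (2.8), (2.10) and continuity, this proves existence and consistency of the minimizers.

*Derivatives.* Let $\psi$ be $\kappa$ or one of the functions in (2.9). Every derivative of positive order of $\psi(t^\top\Sigma t)$ with respect to $\Sigma$ is an even Schwartz function of $t$ that vanishes at zero. It depends continuously on the positive definite matrix $\Sigma$.

By (2.1) and the product rule, every derivative of $M_n$ is therefore bounded near $\Sigma_0$, uniformly in $n$. The Arzelà–Ascoli theorem gives convergence of the derivatives. In the same way, each derivative of positive order of $z_n$ or $z_n^*$ has mean zero and variance at most

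$$C\varepsilon^{-2}\Big(\frac\varepsilon n+\frac1{n^2\omega}\Big)=2C\omega.$$

Sobolev's inequality on a ball bounds the suprema of the first two derivatives by the $L^2$ norms of finitely many such derivatives. This proves the last assertion. □

**PROOF OF LEMMA 2.2.** We use the martingale method of Hall (1984). Differentiate (2.9) in a direction $\Gamma$ at $\Sigma_n^\circ$. After division by $\varepsilon\omega^{1/2}$, either statistic takes the form

$$\sum_j\zeta_j,\qquad\zeta_j=l(X_j)+\sum_{i<j}w(X_i,X_j),$$

with

$$l=\omega^{1/2}\big(b_n-Eb_n(X_1)\big),\qquad w=\frac{2\omega^{1/2}}{n-1}\overline{W_n},\qquad W_n=\omega^{-1}G_n(D^{-1}\cdot).$$

Here $b_n=\int f(\cdot+Du)\tilde G_n(u)\,du$. The functions $G_n$ and $\tilde G_n$ are even, have integral zero and converge in the Schwartz class. The Fourier transforms of their limits are $g$ and $2g$ for $z_n$. For $z_n-z_n^*$ both are $-g^*$, since $Z_n-Z_n^*=2L_H(1-\kappa)-2U_H(\kappa)$.

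By Proposition 2.3, $nEl^2$ tends to $4\sigma_1^2(g)$ or $\sigma_1^2(g^*)$, respectively. By continuity of translation in $L^2$, $\binom n2Ew^2$ tends to $2\sigma_0^2(g)$ or $2\sigma_0^2(g^*)$. So the variances have the stated limits. We also have

$$\sup|l|\le C\omega^{1/2},\quad\sup|w|\le\frac C{n\omega^{1/2}},\quad\sup_xE|w(x,X_1)|\le\frac{C\omega^{1/2}}n,\quad\sup_xEw(x,X_1)^2\le\frac C{n^2}.$$

By Schur's test, the integral operator with kernel $w$ on $L^2(f\,dx)$ has norm at most $C\omega^{1/2}/n$. Put $\alpha(x)=E\,w(x,X_1)l(X_1)$ and $\Theta(x,y)=E\,w(x,X_1)w(y,X_1)$. Then

$$E\alpha(X_1)^2\le C\omega/n^3,\qquad E\Theta(X_1,X_2)^2\le C\omega/n^4.$$

The sum of the conditional variances of the martingale differences $\zeta_j$ is

$$nEl^2+\sum_i(n-i)\big[2\alpha(X_i)+\Theta(X_i,X_i)\big]+2\sum_{i<k}(n-k)\Theta(X_i,X_k).$$

The terms of the last sum are uncorrelated, so the whole expression has variance $O(\omega+1/n)$. Conditioning on $X_j$, we also find

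$$\sum_jE\zeta_j^4\le C\big(nEl^4+n^2Ew^4+n^{-1}\big)\le C\Big(\omega+\frac1{n^2\omega}+\frac1n\Big)\to0.$$

The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] and the Cramér–Wold device finish the proof. □

To pass from matrices to axes, we need a perturbation formula that respects the different orders of the lengths.

**LEMMA 2.4.** *In the setting of Theorem* 1.4, *as $n\to\infty$ and $\Sigma\to\Sigma_0$, the derivative of $\Sigma\mapsto(h_j/h_i)\Pi(D\Sigma D)$ converges to the linear map*

$$\Gamma\mapsto-\Sigma_0^{-1}P_j\Gamma P_i-P_i\Gamma P_j\Sigma_0^{-1}.$$

**PROOF.** Let $p_k$ be orthonormal axes of $D\Sigma D$, with increasing lengths $\lambda_k$. By the min–max principle, $d_b$ of the lengths are of exact order $h_b$, for $b=1,2,3$. Put $q_k=Dp_k/\lambda_k$. These vectors are bounded, since $q_k^\top\Sigma q_k=1$. The usual formula for the derivative of a spectral projection reads

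$$d\Pi(\Gamma)=\sum_{k\le d_1+\dots+d_i<l}\frac{\lambda_k\lambda_l}{\lambda_k^2-\lambda_l^2}\,(q_l^\top\Gamma q_k)\,(p_lp_k^\top+p_kp_l^\top).\tag{2.11}$$

For each $k$, let $b$ be its group, and pass to a subsequence along which $p_k\to p$, $q_k\to q$ and $\lambda_k/h_b\to\ell_k>0$. For every $a$,

$$P_aq_k=\frac{h_a}{\lambda_k}P_ap_k,\qquad P_a\Sigma q_k=\frac{\lambda_k}{h_a}P_ap_k.$$

For $a<b$ these identities give $P_aq=P_ap=0$. For $a>b$ they give $P_ap=P_a\Sigma_0q=0$, and hence $P_aq=0$. Therefore $p\in E_b$, $q=p/\ell_k$ and $\Sigma_0p=\ell_k^2p$.

After multiplication by $h_j/h_i$, only the terms of (2.11) with $k$ in group $i$ and $l$ in group $j$ survive. In terms of the limiting axes they equal $-\ell_l^{-2}(p_l^\top\Gamma p_k)(p_lp_k^\top+p_kp_l^\top)$. Their sum is the stated map, whatever the subsequence. □

**PROOF OF THEOREM 1.4.** Put $A=\Sigma_0^{1/2}$, and write $\Sigma=A(I+\eta)A$ in an orthonormal basis adapted to $E_1,E_2,E_3$. Call an entry $\eta_{kl}$, $k<l$, *mixed* if its two basis vectors belong to different spaces.

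By (2.6), $B_0$ does not depend on the mixed entries. Also

$$|I+\eta|^{-1/2}=1-\tfrac12\operatorname{tr}\eta+\tfrac18(\operatorname{tr}\eta)^2+\tfrac14\operatorname{tr}\eta^2+\text{terms of third order}.$$

So at $\eta=0$ the second derivative of $M$ in a mixed entry is $R|\Sigma_0|^{-1/2}$, and its cross derivatives with all other entries vanish.

The function $g$ of Theorem 1.3 that belongs to a mixed entry is

$$g(t)=2\phi'(|At|^2)(At)_k(At)_l.$$

It vanishes on each of $E_1$, $E_2$ and $E_3$, so $\sigma_1^2$ vanishes on the span of these functions. Different mixed entries give orthogonal functions in $L^2$. Hence the mixed entries of $A^{-1}(\mathcal A^{-1}Y)A^{-1}$ are independent centered normal variables with variance

$$2\sigma_0^2(g)\,|\Sigma_0|/R^2=\tau^2\|f\|^2|\Sigma_0|^{1/2}.$$

Now integrate Lemma 2.4 along the segment from $\Sigma_n^\circ$ to $\Sigma_n$, and use Theorem 1.3 and $\omega^{1/2}h_i/h_j=n^{-\rho}$. For $H_n^*$, use $g^*$ in place of $g$. □

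**PROOF OF THEOREM 1.5.** Let $j=3$ in case (a) and $j=2$ in case (b). Theorem 1.4 compares $H_n$ with $H_n^\circ$, so we have to locate the shortest axis of $H_n^\circ$. Write

$$\Sigma_n^\circ=\begin{pmatrix}a_n&s_n^\top\\s_n&S_n\end{pmatrix},\qquad\tilde\Sigma_n=\begin{pmatrix}a_n&0\\0&S_n\end{pmatrix}.$$

For large $n$, $\Pi(D\tilde\Sigma_nD)=P_1$ exactly. The determinant has zero gradient in $s$ at $\tilde\Sigma_n$, and so

$$\nabla_sM_n(\tilde\Sigma_n)=2h_j\Psi_n+O(\omega),\qquad\Psi_n=(2\pi)^{-d}\int\phi'(t^\top D\tilde\Sigma_nDt)\,t_xt_y\,|\hat f(t)|^2dt.\tag{2.12}$$

Let $W_n(p,q)$ now be the function with Fourier transform $\phi'(t^\top\tilde\Sigma_nt)$. These functions converge in the Schwartz class and are even in $p$ and in $q$ separately. Since $\phi'(0)=0$ and $\phi''(0)=k_2^2/2$,

$$\int W_n=0,\qquad\int qq^\top W_n=-k_2^2S_n.\tag{2.13}$$

On each open slab between the hyperplanes, $f$ has a bounded weak gradient, and we take its Lipschitz version. Thus $\delta_k$ and $\bar f_k$ are Lipschitz with compact support. The distributional $x$-derivative of $f$ is $f_x$ plus the measures $\delta_k(y)\,dy$ on the hyperplanes. Parseval's identity and an integration by parts in $y$ give $\Psi_n=\int W_n(p,q)\,r(h_1p,h_jq)\,dp\,dq$, where

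$$r(p,q)=\iint f_x(x,y)f_y(x+p,y+q)\,dx\,dy-\sum_k\int\nabla\delta_k(y)\,f(c_k+p,y+q)\,dy.$$

The first term is Lipschitz in $(p,q)$, because $f_x$ is bounded and $f_y$ has bounded variation. The second term may jump at $p=0$, but the jump disappears on averaging over $\pm p$. Uniformly in $q$,

$$\tfrac12\big[r(p,q)+r(-p,q)\big]=r_0(q)+O(|p|),$$

where

$$r_0(q)=\iint f_x(x,y)f_y(x,y+q)\,dx\,dy+\sum_k\int\delta_k(y)\nabla\bar f_k(y+q)\,dy.$$

Since $W_n$ is even in $p$,

$$\Psi_n=\int W_n(p,q)\,r_0(h_jq)\,dp\,dq+O(h_1).\tag{2.14}$$

The function $r_0$ is Lipschitz. By (2.13), this gives $\Psi_n=O(h_2)$ in case (b).

In case (a), $f_x$ and $f_y$ have bounded weak derivatives in $y$. The traces of $f$ are uniform limits of functions $f(x,\cdot)$ with uniformly bounded second derivatives, so $\delta_k$ and $\bar f_k$ also have bounded second derivatives. With differences taken in $y$,

$$r_0(q)+r_0(-q)-2r_0(0)=-\iint\Delta_qf_x\,\Delta_qf_y-\sum_k\int\Delta_q\delta_k\,\Delta_q\nabla\bar f_k.$$

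The corresponding difference quotients are bounded and converge in $L^2$. As $h_1=h_3^4$, formulas (2.13) and (2.14) and dominated convergence give

$$\Psi_n=h_3^2\big(\tfrac12k_2^2\xi+o(1)\big).$$

We have $\nabla_sM_n(\Sigma_n^\circ)=0$. By Lemma 2.1 and the form of $M$, this implies

$$\nabla_sM_n(\tilde\Sigma_n)=-\big(R|\Sigma_0|^{-1/2}a_0^{-1}S_0^{-1}+o(1)\big)s_n.$$

Compare this with (2.12), where $\omega\le h_1$. We get $s_n=-h_3^3(S_0\beta+o(1))$ in case (a), and $s_n=O(h_2^2)$ in case (b). Integrating Lemma 2.4 from $\tilde\Sigma_n$ to $\Sigma_n^\circ$ gives

$$\Pi(H_n^\circ)e-e=\begin{cases}h_3^6(\beta+o(1)),&\text{in case (a)},\\O(h_2^4),&\text{in case (b)}.\end{cases}\tag{2.15}$$

In case (a), $h_3=n^{-1/(d+7)}$ and $\rho=(d+9)/(2d+14)$. By Theorem 1.4, $n^\rho(\Pi(H_n)-\Pi(H_n^\circ))e\to_{\mathscr D}N(0,V)$. The exponent $\rho$ is smaller than $6/(d+7)$ for $d=2$, equal to it for $d=3$, and larger for $d\ge4$. In case (b), $h_2=n^{-1/(d+5)}$ and $\rho=(d+6)/(2d+10)\ge4/(d+5)$. Since $\Pi(H_n)e=e_n+O(|e_n-e|^2)$, the stated limits and rates follow from (2.15).

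Finally, take $f(x,y)=1_{(0,1)}(x)\,\psi(y-xb)$, where $\psi$ is a compactly supported $C^2$ density and $b\ne0$. Conditions F and E hold with $d_2=0$. The two hyperplane terms in $\xi$ cancel, and

$$b\cdot\xi=-\int\big|S_0^{1/2}\,\nabla^2\psi(y)\,b\big|^2dy<0.$$

Hence $\beta\ne0$. □

**PROOF OF COROLLARY 1.6.** By (2.8) and (2.10), $\mathrm{LS}_n(H_n)\to-\|f\|^2$ in probability. By Theorem 1.3, $\lambda_1^2/h_1^2\to a_0$ and $\lambda_2^2/h_3^2\to S_0$ in probability. The denominator in the corollary is therefore $n^{-11/18}V^{1/2}(1+o_p(1))$, and Theorem 1.5 applies.

For the Gaussian kernel in the plane, $R=1/(4\pi)$ and $\phi'(q)=\exp(-q/2)-\exp(-q)$. So (1.3) gives $\tau^2=8\pi(1-\frac{16}{27}+\frac18)=115\pi/27$. □
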